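# Filtered Out: Lower Bounds for Hint-δ Self-Play with Calibrated Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

G-Zero trains a language model to prefer its hinted responses to its unassisted ones, keeping the pairs whose **Hint-δ** score lies in the lower half. Its guarantee contains a noise term that this filter is meant to keep small. We show that the filter can itself produce that term, because the score is computed on the rejected response.

We work in G-Zero's linear model with calibrated hints, for which unfiltered training is consistent under coverage. If hints tilt each response by exactly its reward, responses have a common length, and the proposed and target question distributions are comparable, then on *every* instance *every* iterate keeps a constant fraction of the base model's distance to the optimum, up to sampling error. For each percentile band that discards data, the worst-case best-iterate suboptimality is exactly that of not training. On one question with equal-length responses of distinct rewards, the only possible full-support limit of tabular population training is half the optimal policy and half the worst response. In a separate geometric-length model with positive median score, one exact round of length-normalized DPO makes long responses collapse to empty ones, although the hints do not affect length. Scoring each hint on one extra, independent response removes the selection bias.

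## 1 Introduction

Self-play without a verifier needs a source of preferences. G-Zero (Huang et al. [1]) obtains one from hints. A Proposer writes a question and a hint, a Generator answers with and without the hint, and Direct Preference Optimization (DPO) [2] treats the hinted answer as the winner. For an idealized version of this loop, Huang et al. prove best-iterate suboptimality $\widetilde O(\varepsilon+\sqrt{\eta_\delta})$, where $\eta_\delta$ measures the label noise left after filtering.

However, their analysis takes $\eta_\delta$ as given. It does not say what the filter contributes to this term, even when the hints are ideal. Their experiments leave a related puzzle: a third round on Llama failed because the responses had become too short. This leads to our question: *if the hints carry exactly the right information, how close to the optimum can δ-filtered self-play get?*

The answer depends on which response is scored. Hint-δ is evaluated on the unassisted response, which then becomes the rejected response. A good hint gives a flawed response a high score, and the lower-half filter discards it. Flawed responses can therefore enter the training set as winners while being excluded as losers. The percentiles are recomputed in each round, so this bias follows the Generator as it changes.

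Our contributions are the following. Calibration and strict calibration are defined in Section 2.

- **A Lower Bound on Every Instance.** Assume strictly calibrated hints, a common response length, and comparable proposed and target question distributions. Any nonconstant, nonincreasing filter then reduces the distance to the optimum by at most a constant factor, up to sampling error, whatever the features and the number of rounds (Theorem 1).
- **The Exact Worst Case.** With calibrated hints and reward range $B$, every percentile band that discards data has worst-case best-iterate suboptimality $\Gamma(B)$, an explicit function equal to $B-\log B-1+o(1)$ for large $B$. The untrained model has the same worst case (Theorem 2).
- **Two Forms of Collapse.** In a one-question tabular model, we identify the only possible full-support limit for each band, and we prove convergence to it for two responses (Theorem 3). In a geometric-length model, we find the exact exponent of a one-round length collapse (Theorem 4).
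- **A Repair.** With calibrated hints, scoring an independent response gives $\eta_\delta=\widetilde O(d/m)$ for $m$ pairs per round in dimension $d$ (Proposition 5).

## 2 Preliminaries: The Idealized Loop

**Linear model.** We use the model of [1, Appendix D], with finitely many questions, hints and responses. Features satisfy $\|\phi(q,a)\|_2\le1/2$. The reward is $R^\star=\phi^\top\theta^\star$, where $\theta^\star\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le B\}$. Policies have the form $\pi_\theta\propto\pi_{\rm ref}\,e^{\phi^\top\theta}$, where $\pi_{\rm ref}$ has full support. The KL-regularized value $J$ on the target question distribution $Q$ is maximized by $\pi^\star=\pi_{\theta^\star}$. Write

$$\mathrm{Gap}(\pi)=J(\pi^\star)-J(\pi)=\mathbb E_{q\sim Q}\,\mathrm{KL}(\pi\|\pi^\star),\qquad \mathrm{Dist}(\pi)=\mathbb E_{q\sim Q}\,\mathrm{TV}(\pi,\pi^\star).$$

On this policy class, $2\,\mathrm{Dist}^2\le\mathrm{Gap}\le2B\,\mathrm{Dist}$.

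**Percentile filters.** In round $t$, a possibly adaptive Proposer draws $(q,h)$. The Generator independently draws $a^+\sim\pi_t(\cdot\mid q,h)$ and $a^-\sim\pi_t(\cdot\mid q)$. The score is

$$\delta=\frac1{|a^-|}\log\frac{\pi_t(a^-\mid q)}{\pi_t(a^-\mid q,h)}.$$

Let $U$ be the percentile of $\delta$ in that round's distribution. Ties are broken at random, so $U$ is uniform on $[0,1]$. A *filter* is a piecewise continuous $f:[0,1]\to[0,1]$ with $\bar f=\int_0^1f>0$. It retains the tuple with probability $f(U)$. A *band* is the indicator of an interval. G-Zero uses $[0,\frac12]$, and its ablations also test $[0.2,0.8]$, $[\frac12,1]$ and $[0,1]$.

**Cumulative DPO.** Each round supplies $m$ retained tuples, i.i.d. given the past. Put $w=\phi(q,a^+)-\phi(q,a^-)$, let $\sigma$ be the logistic function, and let $\kappa=\sigma(B)\sigma(-B)$. For $\lambda>0$, the Generator is $\pi_t=\pi_{\theta_t}$, where

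$$\theta_t=\arg\min_{\theta\in\Theta}\Big\{\frac1m\sum_{s<t}\sum_{i\le m}-\log\sigma(\theta^\top w_{s,i})+\frac{\kappa\lambda}2\|\theta\|_2^2\Big\}.\tag{1}$$

In particular, $\pi_1=\pi_{\rm ref}$.

**The existing guarantee.** Let $\Sigma_t=\lambda I+\frac1m\sum_{s<t,i}w_{s,i}w_{s,i}^\top$. The bound of [1] rests on two conditions.

- *Noise.* Draw clean labels $Y\in\{\pm1\}$ with $\Pr(Y=1\mid w)=\sigma(\theta^{\star\top}w)$. With high probability, $\big\|\frac1m\sum_{s<t,i}\mathbf 1\{Y_{s,i}=-1\}w_{s,i}\big\|^2_{\Sigma_t^{-1}}\le\eta_\delta$ for all $t\le T+1$.
- *Coverage.* The retained question law $\rho_t$ satisfies $Q\le C_Q\rho_t$, and $\frac1m\sum_i\|w_{t,i}\|^2_{\Sigma_t^{-1}}\ge\alpha^2\,\mathbb E_{\rho_t}\|v_t(q)\|^2_{\Sigma_t^{-1}}$. Here $v_t(q)$ is the difference between the mean features of $\pi^\star$ and $\pi_t$.

**Calibrated hints.** Hints are *strictly calibrated* if

$$\pi_t(a\mid q,h)\propto\pi_t(a\mid q)\,e^{R^\star(q,a)}.$$

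They are *calibrated* if, given $(q,h)$, the feature $\phi(q,a^+)$ has the law it would have under strict calibration. This weaker notion lets a hint also change wording that the features ignore.

In both cases, the order of an unfiltered pair of feature vectors has exactly the law of a true Bradley–Terry comparison. Strict calibration is the BT-consistency of Pukdee et al. [3].

## 3 The Limits of δ-Filtering

### 3.1 The Selection Effect

Fix $(q,h)$, and let $F(a)$ be the probability of retention when $a^-=a$. The filter leaves the chosen response's law unchanged and replaces the rejected response's law by $\nu\propto\pi_tF$.

We use the following result of [3]. If chosen and rejected responses are independent, with full-support laws $p^+$ and $p^-$, then the expected logistic loss over free scores $r$ is minimized exactly at

$$r=\log(p^+/p^-)+\text{const}.\tag{2}$$

With strictly calibrated hints and $F>0$, one round therefore teaches $R^\star-\log F$. This does not yet settle the behavior of the loop. The function $F$ changes with the policy, a linear class sees only part of it, and different rounds might cancel each other.

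### 3.2 A Lower Bound on Every Instance

**Theorem 1 (Informal).** *Suppose that hints are strictly calibrated, responses have a common length, and the Proposer's question law stays within a factor $C$ of $Q$. Let $f$ be nonincreasing and not almost everywhere constant. There is $c=c(B,C,f)>0$ such that, with high probability, all rounds $t$ satisfy*

$$\mathrm{Dist}(\pi_t)\ \ge\ c\cdot\mathrm{Dist}(\pi_{\rm ref})-O(B/\sqrt m).$$

The constant does not depend on the dimension, the features or the reference policy. In this setting, even the best iterate stays away from $\pi^\star$ as $m$ and $T$ grow, unless the base model was already optimal. Rounds cannot cancel because each round's expected gradient at $\theta^\star$ has a positive component along $\theta^\star$. Appendix A gives the formal statement and proof.

### 3.3 The Exact Worst Case

We next allow any filter. Let $\Lambda=\operatorname{ess\,sup}f/\operatorname{ess\,inf}f\in[1,\infty]$, and define

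$$\Gamma(b)=\log\frac{e^b-1}{b}-1+\frac b{e^b-1}.$$

This is the logarithm of Specht's constant in the reverse AM–GM inequality [4].

**Theorem 2.** *Fix $B>0$.*

*(a) Every instance satisfies $\mathrm{Gap}(\pi_1)\le\Gamma(B)$.*

*(b) For the lower-half filter, there is a strictly calibrated instance with $d=1$ on which $\mathrm{Gap}(\pi_t)\ge\Gamma(B)$ almost surely, for all $t$, $m$ and $\lambda$.*

*(c) For any filter and any $b\in(0,B]$ with $e^b<\Lambda$, there are a calibrated instance with $d=1$ and a constant $c>0$ with the following property. For all $m$ and $\lambda$, with probability at least $1-e^{-cm}$, every round has $\mathrm{Gap}(\pi_t)\ge\Gamma(b)$.*

*The instances in (b) and (c) satisfy the coverage condition through round $T$ with probability $1-Te^{-\Omega(m)}$, with $C_Q$ and $\alpha$ independent of $m$ and $T$.*

Every band that discards data has $\Lambda=\infty$. For these filters, (a) and (c) match exactly.

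For softer filters, the value $\Gamma(\log\Lambda)$ also has a matching upper bound in the setting of (2). With strictly calibrated hints, one unregularized population update gives $\pi_2\propto\pi^\star/F$. Its gap on each proposed question is $\log\mathbb E_{\pi_2}F-\mathbb E_{\pi_2}\log F$, which is at most $\Gamma(\log\Lambda)$ by Lemma 9.

### 3.4 The Limiting Policy

Write $\mathbf 1_a$ for the point mass on response $a$.

**Theorem 3.** *Consider one question, strictly calibrated hints, and responses $1,\dots,n$ of a common length with strictly decreasing rewards.*

*(a) Give each response a free logit, drop the norm constraint, and use expected losses in (1). Suppose that $\pi_t$ converges to a full-support policy $\pi_\infty$. For the band $[u_1,u_2]$,*

$$\pi_\infty=u_1\mathbf 1_{\rm best}+(u_2-u_1)\,\pi^\star+(1-u_2)\,\mathbf 1_{\rm worst}.\tag{3}$$

*For a continuous positive filter, let $\omega$ be the modulus of continuity of $\log f$. Then*

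$$\Big|\mathrm{Gap}(\pi_\infty)-\Big(\log\int_0^1f-\int_0^1\log f\Big)\Big|\le\omega\big(\Lambda\max_a\pi^\star(a)\big).$$

*(b) Let $n=2$ and $\phi=\pm\frac12$, and run (1) unchanged with a band and any $m,\lambda$. If the policy (3) belongs to the policy class, then $\pi_t$ converges to it almost surely.*

The Generator comes to rest when its *retained* unassisted responses have law $\pi^\star$. Under the lower-half filter, it gets there by filling the discarded half with its worst response.

### 3.5 Length Collapse

The implemented G-Zero resets the reference to the current policy in each round. It also uses length-normalized DPO, with score $\frac\beta{|a|}\log\frac{\pi'(a)}{\pi(a)}$ for the new policy $\pi'$. We study this update in a separate autoregressive model.

A response consists of an opening token $o$, a body and an end token. After the opening and after each body token, the Generator stops with probability $s$. The length $\ell$ therefore has law $P(\ell)=s(1-s)^{\ell-2}$ for $\ell\ge2$. Initially $s=1/L$, and only $s$ is trained.

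Hints come from a fixed finite distribution. They change only the law of $o$, which has full support on a finite alphabet. Thus $\delta=K/\ell$, where $K=\log\frac{\pi(o)}{\pi(o\mid h)}$ is independent of $\ell$.

**Theorem 4.** *In this model, suppose that $\xi=\Pr(K\le0)<\frac12$, so that the median score is positive. Let $s'$ minimize the expected length-normalized DPO loss after lower-half filtering. As $L\to\infty$, the probability of a nonempty body is*

$$1-s'=\exp\big(-\Theta(L^{\gamma})\big),\qquad\gamma=\frac{1-2\xi}{1+2\xi}.$$

*The constants depend only on $\beta$ and the law of $K$. Without the filter, $s'=s$.*

For example, take $n\ge3$ equally likely openings, and let a uniformly random hint raise one of them to probability $\frac12$, lowering the others equally. Then $\xi=1/n$. Averaged over hints, the hinted and unassisted policies are identical, yet the filtered update collapses.

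### 3.6 Scoring an Independent Response

The *independent-score filter* computes $\delta$ on a third response $a'\sim\pi_t(\cdot\mid q)$ and trains on $(a^+,a^-)$. For a given Generator, it retains the same distribution of question–hint pairs as the original filter. It therefore screens hints equally well.

**Proposition 5.** *Suppose that hints are calibrated and scores are computed independently. This includes training without a filter.*

*(a) With probability at least $1-\zeta$, the noise condition holds with*

$$\eta_\delta=\frac{d\log(1+T/(\lambda d))+2\log(1/\zeta)}m.$$

*(b) Suppose also that $Q\le C\rho_t$ in every round. With probability at least $1-2\zeta$, all $t\ge2$ satisfy*

$$\mathrm{Dist}(\pi_t)\le Ce^{8B}\sqrt{4\epsilon_m+\lambda B^2},\qquad \epsilon_m=\frac{B\big(3+\sqrt{2\log(1/\zeta)}\big)}{\sqrt m}.$$

By (a), the noise term of [1] becomes no larger than its statistical term. Part (b) is not optimized. It shows that unfiltered training is consistent on the instances of Theorems 1 and 2.

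## 4 Analysis

**The Filter Design Space.** Table 1 applies our results to the four bands tested in [1]. Moving the band changes the limiting policy but leaves the worst case unchanged.

| Percentiles kept | Limit in Theorem 3 | Worst-case best-iterate gap |
|---|---|---|
| $[0,50]$ | $\frac12\pi^\star+\frac12\mathbf 1_{\rm worst}$ | $\Gamma(B)$ |
| $[20,80]$ | $\frac15\mathbf 1_{\rm best}+\frac35\pi^\star+\frac15\mathbf 1_{\rm worst}$ | $\Gamma(B)$ |
| $[50,100]$ | $\frac12\mathbf 1_{\rm best}+\frac12\pi^\star$ | $\Gamma(B)$ |
| $[0,100]$ | $\pi^\star$ | tends to $0$ |

*Table 1: Consequences for calibrated hints. The last entry takes $m\to\infty$ and $\lambda\to0$ with a fixed coverage constant.*

**The Reported Collapse.** Huang et al. report a rank correlation of $-0.41$ between $\delta$ and the length of the unassisted response. Their retained scores have positive mean, so their median score is positive. Both observations are consistent with the model of Theorem 4, in which the filter selects long rejected responses.

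They attribute the collapse in part to reward hacking by the Proposer, amplified by length normalization. Theorem 4 shows that collapse can occur with a fixed Proposer, and that length normalization alone causes no drift in that model. Rerunning the experiment with independent scores would test this explanation.

## 5 Related Work

### 5.1 Self-Play and Iterative DPO

The closest result is the conditional upper bound of Huang et al. [1]. Our theorems are compatible with it: they show that its noise term cannot be dropped, even for calibrated hints. Sun et al. [5] select problem–hint pairs by divergence on scoring rollouts and then distill on new rollouts. Their design already separates selection from training, as Section 3.6 does for DPO.

Chen et al. [6] study how sampling and reference policies shape iterative alignment, including cycling under cyclic preferences. Kim et al. [7] prove fast on-policy convergence and an offline minimax lower bound that vanishes with the sample size. In those works, a preference model labels the sampled pair. Here selection depends on which response is the loser, and the lower bounds persist with realizable preferences and unlimited on-policy data.

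### 5.2 Selection Bias in Preference Data

Formula (2) is taken from Pukdee et al. [3]; see [8] for a related log-ratio view. Selection bias is classical [9], as is the offset that outcome-dependent sampling adds to a logistic model [10]. Our repair is a form of sample splitting. Azar et al. [11] observed that one-sided comparisons drive DPO scores to infinity. Park et al. [12] and Qu et al. [13] study how length differences in preference data move DPO. Theorem 3(b) follows the usual drift argument for generalized urns [14].

Our contribution is the analysis of a selection rule that is recomputed from the learner in each round, with the resulting lower bounds, limits and collapse exponent.

## 6 Conclusion

In the model used to analyze G-Zero, no percentile band that discards data has a better worst-case guarantee than the base model, even with calibrated hints. The cause is that one response both decides retention and serves as the rejected example. With calibrated hints, one more rollout per pair removes this bias.

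## A Proof of Theorem 1

**Assumption 1 (Hints and lengths).** Hints are strictly calibrated, and all responses have the same length.

**Assumption 2 (Proposer).** In every round, the question law $\mu_t$ before filtering satisfies $Q/C\le\mu_t\le CQ$.

**Assumption 3 (Filter).** The filter is nonincreasing, and $\vartheta=\int_0^{1/2}f-\int_{1/2}^1f>0$. The lower-half filter has $\vartheta=\frac12$.

**Theorem 1.** *Let $\epsilon_m$ be as in Proposition 5. Under Assumptions 1–3, with probability at least $1-\zeta$, all $t\ge1$ satisfy*

$$\mathrm{Dist}(\pi_t)\ge\frac{\vartheta e^{-12B}}{24C^2}\,\mathrm{Dist}(\pi_{\rm ref})-\frac{\epsilon_m}6.$$

Write $\mathbb E_s$ for expectation over a retained tuple of round $s$, given the past. Define

$$\psi(x)=-x\sigma(-x),\qquad D(v)=\mathbb E_{q\sim Q}\,\mathbb E_{a,b\sim\pi_{\rm ref}}\big|v^\top(\phi(q,a)-\phi(q,b))\big|,$$

with $a,b$ independent. We have $|\psi(x)|\le|x|$ and $|\psi'(x)|\le1+|x|e^{-|x|}\le\frac32$. Also, $\pi_\theta/\pi_{\rm ref}\in[e^{-B},e^B]$ for $\theta\in\Theta$.

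The proof has four steps. We first compare total variation with $D$. We then bound the bias of each round from below, and control sampling error over all rounds. Finally, we use the optimality condition of (1).

**Lemma 6 (Tilting).** *Let $p_g\propto p\,e^g$, where $\max g-\min g\le k$. Then*

$$\tfrac14e^{-k}\,\mathbb E_{a,b\sim p}|g_a-g_b|\le\mathrm{TV}(p_g,p)\le\tfrac12e^{k}\,\mathbb E_{a,b\sim p}|g_a-g_b|.$$

*Proof.* Put $y=p_g/p\in[e^{-k},e^k]$, so that $\mathrm{TV}=\frac12\mathbb E_p|y-1|$. The triangle and Jensen inequalities give $\frac12\mathbb E|y_a-y_b|\le\mathbb E|y-1|\le\mathbb E|y_a-y_b|$. The mean value theorem gives $e^{-k}|g_a-g_b|\le|y_a-y_b|\le e^k|g_a-g_b|$. ∎

**Lemma 7 (Every round has a bias of the same sign).** *Under Assumptions 1–3,*

$$\bar f\;\mathbb E_s\psi(\theta^{\star\top}w)\ge\frac{\vartheta e^{-4B}}{8C}D(\theta^\star).$$

*Proof.* Fix $q$. Write $p=\pi_s(\cdot\mid q)$ and $y_a=\pi_s(a\mid q,h)/p_a$, so that $y\propto e^{R^\star}$ and $\mathbb E_py=1$. The score decreases with $y$. Hence the retention probability $F_a$ is nondecreasing in $y_a$.

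The left side of the claim is the $\mu_s$-average of

$$\sum_{a,b}p_ay_a\,p_bF_b\,\frac{y_b}{y_a+y_b}\log\frac{y_b}{y_a}=\sum_{a,b}p_ap_b\,k_{ab}F_b\,(y_b-y_a),$$

where $k_{ab}=x/(2\sinh x)$ at $x=\log(y_b/y_a)$, with value $\frac12$ at $x=0$. The kernel $k$ is symmetric and at least $e^{-B}/2$. Symmetrizing, the sum equals

$$\frac12\sum_{a,b}p_ap_b\,k_{ab}(F_b-F_a)(y_b-y_a)\ \ge\ \frac{e^{-B}}2\,\mathbb E_p[F\,(y-1)],$$

because every summand is nonnegative.

Now pool the questions, and put $Z=y_{a^-}-1$ before filtering. Since lengths are equal, $Z$ is a nonincreasing function of $U$. It has mean zero. Therefore $v\mapsto\mathbb E[Z\mathbf 1\{U\le v\}]$ is concave, vanishes at $0$ and $1$, and has maximum $\mathbb EZ_+$. It is thus at least $\min(v,1-v)\,\mathbb EZ_+$.

This proves $\mathbb E[f(U)Z]\ge\vartheta\,\mathbb EZ_+$ when $f$ is the indicator of $[0,v]$. Both sides are linear in $f$, so integrating over level sets proves it for every nonincreasing $f$.

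Finally, Lemma 6 and Assumption 2 give

$$\mathbb EZ_+=\mathbb E_{\mu_s}\mathrm{TV}\big(\pi_s(\cdot\mid q,h),\pi_s(\cdot\mid q)\big)\ge\frac{e^{-3B}}{4C}D(\theta^\star).\qquad∎$$

**Lemma 8 (Deviation over all rounds).** *Let $g$ be $\frac32$-Lipschitz with $|g(x)|\le|x|$. With probability at least $1-\zeta$, for all $t\ge2$ and $\theta\in\Theta$,*

$$\frac1{t-1}\sum_{s<t}\Big[\mathbb E_sg(\theta^\top w)-\frac1m\sum_ig(\theta^\top w_{s,i})\Big]\le\epsilon_m.$$

*Proof.* Let $X_s$ be the supremum of the bracket over $\Theta$. Symmetrization, contraction and $\|w\|_2\le1$ bound its conditional mean by $3B/\sqrt m$. Changing one sample changes $X_s$ by at most $2B/m$. By the bounded-differences moment bound, for each $\tau>0$ the process

$$\exp\sum_{s<t}\Big[\tau\Big(X_s-\frac{3B}{\sqrt m}\Big)-\frac{\tau^2B^2}{2m}\Big]$$

is a supermartingale.

Take $x=B\sqrt{2\log(1/\zeta)/m}$ and $\tau=mx/B^2$. If some running average of the $X_s$ exceeds $3B/\sqrt m+x$, the process exceeds $e^{mx^2/(2B^2)}=1/\zeta$. By Ville's inequality, this has probability at most $\zeta$. ∎

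*Proof of Theorem 1.* The case $t=1$ is immediate, so let $t\ge2$. Since $0\in\Theta$, the gradient of the objective (1) at $\theta_t$ has nonpositive inner product with $\theta_t$. Dropping the nonnegative ridge contribution gives

$$\sum_{s<t,i}\psi(\theta_t^\top w_{s,i})\le0.$$

On the event of Lemma 8 with $g=\psi$, the average over $s<t$ of $\mathbb E_s\psi(\theta^\top w)$ is therefore at most $\epsilon_m$ at $\theta=\theta_t$.

The retained law of $(q,a^+,a^-)$ has density at most $Ce^{3B}/\bar f$ with respect to $Q\otimes\pi_{\rm ref}\otimes\pi_{\rm ref}$. Hence, for every $\theta$,

$$\bar f\;\mathbb E_s\big|\psi(\theta^\top w)-\psi(\theta^{\star\top}w)\big|\le\tfrac32Ce^{3B}D(\theta-\theta^\star).$$

Combining these two facts with Lemma 7 yields

$$D(\theta_t-\theta^\star)\ge\frac{\vartheta e^{-7B}}{12C^2}D(\theta^\star)-\frac23\epsilon_m.$$

Lemma 6 with $p=\pi^\star$ and $k=2B$ gives $\mathrm{Dist}(\pi_t)\ge\frac14e^{-4B}D(\theta_t-\theta^\star)$. With $p=\pi_{\rm ref}$ and $k=B$, it gives $D(\theta^\star)\ge2e^{-B}\mathrm{Dist}(\pi_{\rm ref})$. Substituting both bounds proves the theorem. ∎

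## B Proof of Theorem 2

We first find the worst base model. We then construct Proposers under which training never improves on it.

**Lemma 9 (Specht's bound [4]).** *If $X$ lies in an interval of length $b>0$, then $\log\mathbb Ee^X-\mathbb EX\le\Gamma(b)$. Equality holds when $X$ equals the upper endpoint with probability $u_b=\frac1b-\frac1{e^b-1}$ and the lower endpoint otherwise.*

*Proof.* Shift the interval to $[0,b]$ and let $u=\mathbb EX/b$. By convexity, the quantity is at most $\log(1+u(e^b-1))-ub$, with equality for laws supported on the endpoints. This concave function of $u$ is maximized at $u_b$, where it equals $\Gamma(b)$. ∎

*Proof of (a).* We have $\mathrm{Gap}(\pi_{\rm ref})=\mathbb E_Q[\log\mathbb E_{\pi_{\rm ref}}e^{R^\star}-\mathbb E_{\pi_{\rm ref}}R^\star]$ and $|R^\star|\le B/2$. Apply Lemma 9. ∎

**The target question.** For (b) and (c), let $Q$ be a point mass on $q_0$ and let $\theta^\star=b$. Responses to $q_0$ are *good*, with $\phi=\frac12$, or *bad*, with $\phi=-\frac12$. Set $\pi_{\rm ref}(\text{good})=u_b$. All other questions have zero features, and all responses have the same length.

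Then $\mathrm{Gap}(\pi_{\rm ref})=\Gamma(b)$. The derivative of $\mathrm{Gap}(\pi_\theta)$ is $(\theta-b)\mathrm{Var}_{\pi_\theta}\phi$, so the gap is at least $\Gamma(b)$ for all $\theta\le0$. The strictly convex objective (1) has derivative $-\frac1{2m}\sum_{s<t,i}w_{s,i}$ at zero. It therefore suffices to show that

$$\sum_{s<t,i}w_{s,i}\le0\quad\text{for all }t.\tag{4}$$

*Proof of (b).* Take $b=B$. The Proposer asks $q_0$ and one other question, each with probability $\frac12$. The other question always has $\delta=0$. On $q_0$, good responses have $\delta<0$ and bad responses have $\delta>0$.

A bad unassisted response thus lies above the median and is discarded, while a good one is retained. Every retained $w$ is $0$ or $-1$, which gives (4). ∎

*Proof of (c).* Choose continuity points $v_+,v_-\in(0,1)$ of $f$ with $f(v_+)>e^bf(v_-)$. Let $v_1<v_2$ be these points in increasing order. For a small $\epsilon>0$, the Proposer asks $q_0$ with probability $\epsilon$. It asks three other questions with probabilities $(1-\epsilon)v_1$, $(1-\epsilon)(v_2-v_1)$ and $(1-\epsilon)(1-v_2)$.

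There are five response classes, each with a level $j$. The three other questions have one class each, at levels $1,3,5$ respectively. The good and bad classes of $q_0$ take levels $2$ and $4$, with the good class at level $2$ exactly when $v_+=v_1$.

Each class contains a usual and a rare wording with the same features. The rare wording has conditional probability $\epsilon$ under $\pi_{\rm ref}$, and hence under every $\pi_\theta$. The hint tilts the class probabilities by $e^{R^\star}$. Within the class at level $j$, it multiplies the conditional probability of the usual wording by $e^{-3Bj}$ and gives the rest to the rare wording. These hints are calibrated.

Before division by the common length, a usual wording at level $j$ has score in $[3Bj-B,3Bj+B]$. Every rare wording has score at most $B$. The rare wordings therefore rank first, followed by the usual wordings in order of level.

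Consequently, for every $\theta\in\Theta$, the usual good and bad wordings have percentiles within $2\epsilon$ of $v_+$ and $v_-$ respectively. The retention probabilities $F_+$ and $F_-$ of the two classes converge to $f(v_+)$ and $f(v_-)$ as $\epsilon\to0$, uniformly in $\theta$.

Fix $\epsilon$ so small that $F_+\ge f(v_+)/2$ and $e^bF_-/F_+\le\varrho$ for some $\varrho<1$. By calibration, a retained tuple satisfies

$$\frac{\Pr(w=1)}{\Pr(w=-1)}=\frac{e^bF_-}{F_+}\le\varrho.$$

Both class probabilities are bounded below on $\Theta$, with or without the hint. Hence $\Pr(w=-1)\ge p_0$ for a constant $p_0>0$, and each $w$ has conditional mean at most $-c_1=-(1-\varrho)p_0$.

List the retained samples in order. By Hoeffding's lemma, $\exp(c_1\sum_{k\le N}w_k+c_1^2N/2)$ is a supermartingale. If (4) fails, it exceeds $e^{c_1^2m/2}$. Ville's inequality proves (c) with $c=c_1^2/2$. ∎

*Coverage.* In both constructions, $\Pr(w=-1)\ge p_0$ for some constant $p_0>0$. Thus $\rho_t(q_0)\ge p_0$, and we may take $C_Q=1/p_0$.

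By a Chernoff bound, with probability at least $1-Te^{-p_0m/8}$, each of the first $T$ batches has $\frac1m\sum_iw_{t,i}^2\ge p_0/2$. Since $d=1$ and $|v_t(q)|\le1$, the coverage condition holds with $\alpha^2=p_0/2$. ∎

## C Proof of Theorem 3

Scores increase with the response index. Under a policy $\pi$, response $a$ therefore occupies the percentile interval $[G_{a-1},G_a]$, where $G_a=\sum_{b\le a}\pi(b)$. The retained rejected law is

$$\nu_\pi(a)=\Phi(G_a)-\Phi(G_{a-1}),\qquad\Phi(u)=\frac1{\bar f}\int_0^uf.$$

It is continuous in $\pi$.

*Proof of (a).* The ridge term forces the logits $\theta_t$ to sum to zero, so they converge to a finite $\theta_\infty$. Divide the first-order condition of (1) by $t-1$ and let $t\to\infty$. By continuity and Cesàro averaging, $\theta_\infty$ is stationary for the expected loss with chosen law proportional to $\pi_\infty e^{R^\star}$ and rejected law $\nu=\nu_{\pi_\infty}$.

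If $\nu(a)=0$, then $a$ wins with positive probability and never loses. The derivative in its logit is then strictly negative, contradicting stationarity. So $\nu$ has full support, and convexity and (2) give

$$\pi_\infty\propto\pi_{\rm ref}\cdot\frac{\pi_\infty e^{R^\star}}{\nu}.$$

Hence $\nu=\pi^\star$.

For a band, solving $\Phi(G_a)=\sum_{b\le a}\pi^\star(b)$ gives $G_a=u_1+(u_2-u_1)\sum_{b\le a}\pi^\star(b)$ for $1\le a<n$. This is (3).

For continuous positive $f$, the mean value theorem gives $\pi^\star(a)=\pi_\infty(a)f(x_a)/\bar f$ for some $x_a\in[G_{a-1},G_a]$. Therefore

$$\mathrm{Gap}(\pi_\infty)=\log\bar f-\sum_a(G_a-G_{a-1})\log f(x_a).$$

The last sum is a Riemann sum for $\int_0^1\log f$ with mesh at most $\Lambda\max_a\pi^\star(a)$. This proves the bound. ∎

*Proof of (b).* Let $\bar\theta\in\Theta$ represent the policy (3). Let $N_t^\pm$ count the retained samples with $w=\pm1$ before round $t$, and let $p^\pm(\theta)$ be their probabilities under $\pi_\theta$. The negative derivative of the objective (1) is

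$$S_t(x)=\tfrac1m\big(N_t^+\sigma(-x)-N_t^-\sigma(x)\big)-\kappa\lambda x.$$

Its increments in $t$ are bounded and have conditional mean $H(\theta_t,x)$, where

$$H(\theta,x)=p^+(\theta)\sigma(-x)-p^-(\theta)\sigma(x).$$

Under $\pi_\theta$, the hinted odds of response 1 are $e^\theta\pi^\star(1)/\pi^\star(2)$. Substituting shows that $H(\theta,\theta)$ is a positive multiple of $\pi^\star(1)-\nu_{\pi_\theta}(1)$. It is thus negative for $\theta>\bar\theta$ and positive for $\theta<\bar\theta$.

By the martingale strong law, almost surely $N_t^\pm/m=\sum_{s<t}p^\pm(\theta_s)+o(t)$. We work on this event. Since $p^++p^-$ is bounded below on $\Theta$, there is $c>0$ with $S_t'\le-ct$ on $\Theta$ for large $t$.

Suppose that $\theta'=\limsup\theta_t>\bar\theta$. By continuity, choose $x\in(\bar\theta,\theta')$ and $\epsilon>0$ such that $H(\theta,x)\le0$ for all $\theta\in[x,\theta'+\epsilon]$. For large $t$, the inequality $S_t(x)>0$ places $\theta_t$ in this interval. So $S_t(x)$ has nonpositive drift whenever it is positive.

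Sum the increments from the last time it was nonpositive, or from a fixed large time if that is later. This gives $S_t(x)\le o(t)$. The slope bound then gives $S_t((x+\theta')/2)<0$ for all large $t$, contradicting the definition of $\theta'$. The symmetric argument shows that $\liminf\theta_t\ge\bar\theta$. ∎

## D Proof of Theorem 4

We reduce the update to a scalar equation, find which short responses are retained, and then estimate the root. Since $\mathbb Ee^{-K}=1$, we have $\xi>0$ and hence $0<\gamma<1$.

**Reduction.** The map $x(s)=\log\frac s{(1-s)^2}$ is an increasing bijection from $(0,1)$ to $\mathbb R$. A response of length $\ell$ has

$$\frac1\ell\log\frac{\pi_{s'}(a)}{\pi_s(a)}=\log\frac{1-s'}{1-s}+\frac{x(s')-x(s)}\ell.$$

Put $z=\beta(x(s')-x(s))$ and $W=1/\ell^+-1/\ell^-$. The loss is $\mathbb E\log(1+e^{-zW})$. Its minimizer is the root of the strictly decreasing function

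$$g(z)=\mathbb E[W\sigma(-zW)].$$

Without the filter, or with independent scores, $W$ is symmetric. The root is then $0$, so $s'=s$.

**Retention of short responses.** After filtering, $\ell^+$ and $\ell^-$ are independent, with laws $P(\ell)$ and $2P(\ell)F(\ell)$. Here $F(\ell)$ is the retention probability at length $\ell$. Let $K_{\min}$ and $K_{\max}$ be the smallest and largest positive values of $K$, and set $c_0=K_{\min}/(4K_{\max})$.

A response with $K\le0$ has percentile at most $\xi$ and is retained. A response with $K>0$ and $\ell\le c_0L$ has $\delta\ge4K_{\max}/L$. It outranks every response longer than $L/4$, and those have total probability at least $\frac34$, so it is discarded. Thus $F(\ell)=\xi$ for $\ell\le c_0L$.

**Estimating the root.** Let $2\le z\le c_0L$. All error terms below are uniform in this range. The function $\chi(v)=v\sigma(-zv)$ is $\frac32$-Lipschitz and vanishes at zero. Hence, for $u,v\ge0$,

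$$|\chi(u-v)-\chi(u)-\chi(-v)|\le3\min(u,v).$$

Since $\Pr(\max(\ell^+,\ell^-)=\ell)\le4P(\ell)\,s\ell$, we have $\mathbb E\min(1/\ell^+,1/\ell^-)\le4/L$. It follows that

$$g(z)=\sum_{\ell\ge2}\frac{P(\ell)}\ell\big[\sigma(-z/\ell)-2F(\ell)\sigma(z/\ell)\big]+O(1/L).$$

The terms with $\ell>c_0L$ contribute $O(1/L)$. In the remaining terms, $|P(\ell)-s|\le s^2\ell$, so replacing $P(\ell)$ by $s$ costs another $O(1/L)$. Therefore

$$L\,g(z)=\sum_{2\le\ell\le c_0L}\frac{\sigma(-z/\ell)-2\xi\sigma(z/\ell)}\ell+O(1).$$

The numerator is $-2\xi+O(\ell/z)$ for $\ell\le z$, and $\frac12-\xi+O(z/\ell)$ for $\ell>z$. Both error terms contribute $O(1)$ to the sum. Hence

$$L\,g(z)=\big(\tfrac12-\xi\big)\log L-\big(\tfrac12+\xi\big)\log z+O(1).$$

For a sufficiently large constant $A$ and all large $L$, this is positive at $z=L^\gamma/A$ and negative at $z=AL^\gamma$. The root is therefore $\Theta(L^\gamma)$.

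Since $x(s)=-\log L+O(1)$, we obtain $x(s')=\Theta(L^\gamma)$, and in particular $s'\to1$. The identity $1-s'=\sqrt{s'}\,e^{-x(s')/2}$ completes the proof. ∎

## E Proof of Proposition 5

Given $(q,h)$, retention is independent of $(a^+,a^-)$. Condition also on the unordered pair of feature vectors, and let $\bar w$ be their difference in a fixed order. By calibration, $w=\bar w$ with probability $p=\sigma(\theta^{\star\top}\bar w)$, and $w=-\bar w$ otherwise.

*Proof of (a).* We can write $\mathbf 1\{Y=-1\}w=\iota\bar w$, where $\iota$ equals $1$ and $-1$ with probability $p(1-p)$ each, and is $0$ otherwise. So $\iota$ is conditionally centered and 1-sub-Gaussian. Also, $ww^\top=\bar w\bar w^\top$.

For such noise and predictable vectors $X_k$, Theorem 1 of [15] states that, with probability at least $1-\zeta$, all $N$ satisfy

$$\Big\|\sum_{k\le N}\iota_kX_k\Big\|^2_{V_N^{-1}}\le\log\frac{\det V_N}{\lambda^d}+2\log\frac1\zeta,\qquad V_N=\lambda I+\sum_{k\le N}X_kX_k^\top.$$

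Take $X_k=\bar w_k/\sqrt m$, divide by $m$, and use $\det\Sigma_t\le(\lambda+T/d)^d$. ∎

*Proof of (b).* The conditional law of $w$ makes $\theta^\star$ a stationary point of each expected loss $\mathcal L_s(\theta)=-\mathbb E_s\log\sigma(\theta^\top w)$. The logistic loss has curvature at least $\kappa$ on $[-B,B]$. Therefore

$$\mathcal L_s(\theta)-\mathcal L_s(\theta^\star)\ge\frac\kappa2\,\mathbb E_s\big((\theta-\theta^\star)^\top w\big)^2\ge\frac\kappa2\Big(\frac{e^{-3B}}C\,D(\theta-\theta^\star)\Big)^2.$$

Apply Lemma 8 to $g(x)=\log\sigma(0)-\log\sigma(x)$ and to $-g$. By the optimality of $\theta_t$, the average over $s<t$ of the left side at $\theta=\theta_t$ is at most $2\epsilon_m+\lambda B^2/2$.

Lemma 6 gives $\mathrm{Dist}(\pi_t)\le\frac12e^{4B}D(\theta_t-\theta^\star)$. Combining these bounds with $\kappa\ge e^{-B}/4$ proves the claim. ∎

## F Limitation

All results concern exact DPO updates and population percentiles, and they omit G-Zero's additional heuristic checks. They do not rule out the gains observed after a few optimization steps, and we ran no experiments.

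The constant in Theorem 1 decays exponentially in $B$. Theorem 2 uses fixed question distributions, as the theory of [1] permits, and does not model the Proposer's training. For three or more responses, Theorem 3 identifies the only possible full-support limit but does not prove convergence. Theorem 4 gives a sufficient mechanism for length collapse and does not establish that this mechanism caused the reported failure.
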